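# Omitted variable bias of post double Lasso: A short proof of the finite sample lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wüthrich and Zhu (2023) give an explicit finite sample lower bound on the omitted variable bias (OVB) of post double Lasso, conditional on a high probability event on which no control is selected. This paper proves their theorem, under the same assumptions and with a slightly larger bound, by a short argument based on symmetry and Jensen's inequality. No support recovery theory or chi-square concentration is needed. The argument conditions on a symmetric event, which removes the outcome noise exactly. On the event used in the original proof, the noise does not average to zero. A separate calculation shows that the published bound nevertheless holds there too.

**Keywords:** Lasso, post double Lasso, omitted variable bias, under-selection, finite sample analysis

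**JEL codes:** C21, C52, C55

## 1 Introduction

Post double Lasso (Belloni et al., 2014) is a standard tool for estimating a treatment effect when there are many potential controls. Its justification is asymptotic, and Wüthrich and Zhu (2023), henceforth WZ, show that it can be badly biased in finite samples, even in sparse Gaussian models. Their finding is now part of the case for alternative procedures (e.g., Armstrong et al., 2020; Hué et al., 2025), so it is useful to have a proof that can be checked quickly.

The model is

$$Y=D\alpha^*+X\beta^*+\eta,\tag{1}$$

$$D=X\gamma^*+v,\tag{2}$$

with outcome $Y\in\mathbb R^n$, treatment $D\in\mathbb R^n$, and a fixed $n\times p$ matrix $X$ of controls. The main theorem of WZ, their Proposition 1, concerns $\alpha^*=0$ and coefficients that are at most half the penalty levels. It bounds the bias of the post double Lasso estimator $\tilde\alpha$ from below, conditional on an event of high probability.

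The only earlier proof I know is that of WZ, and it has two stages. The first shows that neither Lasso selects anything. It excludes the irrelevant controls by the primal-dual witness method of Wainwright (2009), bounds the error of each selected coefficient from below, and then rules out both possible signs. The second stage combines a chi-square tail bound, estimates of conditional probabilities, and Markov's inequality, and optimizes over a free parameter.

This paper replaces both stages with three observations.

1. To show that the Lasso returns zero, it suffices to check optimality at zero. This takes one triangle inequality.
2. The resulting sufficient condition is symmetric in $\eta$. Conditional on it, $\eta$ still has mean zero.
3. What remains is a ratio whose numerator is bounded below. By Jensen's inequality, only the mean of its denominator matters.

The second observation also avoids a gap in the original proof, which sets the mean of a noise term to zero on an asymmetric event. Section 3 illustrates the problem. Proposition 1 below proves the theorem as WZ state it. Proposition 2 is a supplement, not used for Proposition 1, which establishes their bound on their original event.

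Several ingredients are borrowed. The criterion for a zero Lasso solution is classical (e.g., Osborne et al., 2000). The symmetric event is the usual one in Lasso theory (Bickel et al., 2009), and WZ use it in their selection lemma, although not as the conditioning event for the bias. The restriction on $v$ and the two pointwise inequalities in (8) below are due to WZ. As they note, Lahiri (2021) independently obtained a condition of the half-penalty type.

## 2 Lasso and post double Lasso

### 2.1 The Lasso

Write $|\cdot|_q$ for the $\ell_q$ norm. For a response $y\in\mathbb R^n$ and a penalty $\lambda>0$, the Lasso (Tibshirani, 1996) is

$$\hat\theta\in\arg\min_{\theta\in\mathbb R^p}\ \frac1{2n}|y-X\theta|_2^2+\lambda|\theta|_1.\tag{3}$$

Throughout, the columns of $X$ are scaled so that $X_j^TX_j=n$. Thus $x_j=X_j/\sqrt n$ is a unit vector.

### 2.2 Post double Lasso

Let $\hat I_1$ be the support of the solution of (3) for $(y,\lambda)=(Y,\lambda_1)$, and let $\hat I_2$ be the support for $(y,\lambda)=(D,\lambda_2)$. The estimator $\tilde\alpha$ is the coefficient on $D$ in the least squares regression of $Y$ on $D$ and the controls in $\hat I_1\cup\hat I_2$. In particular,

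$$\tilde\alpha=\frac{D^TY}{|D|_2^2}\qquad\text{when }\hat I_1=\hat I_2=\emptyset.\tag{4}$$

## 3 An example

The following example shows why the conditioning event matters. Let the columns of $X$ be centered and orthogonal, and let $\eta$ and $v$ be independent standard Gaussian vectors. For some $L>0$, take

$$Y=Lx_1+\eta,\qquad D=Lx_1+v,\qquad \lambda_1=\lambda_2=2L/\sqrt n.$$

Here the Lasso is soft thresholding. The event $\{\hat I_1=\emptyset\}$ confines $x_1^T\eta$ to $[-3L,L]$ and each other $x_j^T\eta$ to $[-2L,2L]$. With $\varphi$ and $\Phi$ denoting the standard normal density and distribution function,

$$\mathbb E(\eta\mid\hat I_1=\emptyset)=-cx_1,\qquad c=\frac{\varphi(L)-\varphi(3L)}{\Phi(L)-\Phi(-3L)}>0.$$

WZ condition on $\hat I_1=\hat I_2=\emptyset$ and $|x_1^Tv|\le L/2$. On this event $x_1^TD\ge L/2$, so the noise term $D^T\eta/|D|_2^2$ has a strictly negative conditional mean. Their Appendix A.2 sets this mean to zero, by treating the coordinates of $\eta$ as having equal conditional means.

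Now condition instead on $|x_j^T\eta|\le L$ for all $j$, keeping the restrictions on $v$. The first Lasso still selects nothing, and the noise term has conditional mean exactly zero.

## 4 Theoretical analysis

For an index set $K$, let $X_K$ be the corresponding submatrix of $X$. Let $\|\cdot\|_\infty$ be the largest absolute row sum of a matrix.

### 4.1 Under-selection of the Lasso

**Assumption 1.** The set $K\subseteq\{1,\dots,p\}$ has $k\ge1$ elements, $X_K^TX_K$ is diagonal, and $\|X_{K^c}^TX_K(X_K^TX_K)^{-1}\|_\infty\le1-\phi$ for some $\phi\in(0,1]$.

**Lemma 1 (Empty selection).**

*(i) Zero solves (3) if and only if $|X^Ty/n|_\infty\le\lambda$. In that case it is the only solution.*

*(ii) Let Assumption 1 hold, and let $y=X_K\theta_K^*+\varepsilon$. If $|\theta_K^*|_\infty\le\lambda/2$ and $|X^T\varepsilon/n|_\infty\le\lambda/2$, then $\hat\theta=0$.*

This deterministic lemma is the only fact about the Lasso that is needed. All proofs are in the Appendix.

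### 4.2 Lower bound on the OVB

**Assumption 2.** The vectors $\eta/\sigma_\eta$ and $v/\sigma_v$ are independent standard Gaussian vectors in a subspace $H\subseteq\mathbb R^n$ that contains the columns of $X$. Here $\sigma_\eta,\sigma_v>0$.

The case $H=\mathbb R^n$ gives independent normal errors. WZ also take the data to be centered. Demeaning the errors, or conditioning on their sample means being zero, gives $H=\{y:\sum_iy_i=0\}$. Assumption 2 covers both cases.

Let $p\ge2$, $\tau>0$, and $|a|,|b|\in(0,1]$, and put $L=\phi^{-1}\sqrt{2(1+\tau)\log p}$. The penalties and coefficients of WZ are

$$\lambda_1=\frac{2\sigma_\eta L}{\sqrt n},\qquad\lambda_2=\frac{2\sigma_vL}{\sqrt n},\qquad\beta_j^*=\frac{a\lambda_1}2\,1\{j\in K\},\qquad\gamma_j^*=\frac{b\lambda_2}2\,1\{j\in K\}.\tag{5}$$

Write $\delta=p^{-\tau}$ and $\kappa=ke^{-b^2L^2/8}$. In this notation, their lower bound is $\underline{\mathrm{OVB}}=\max_{r\in(0,1]}T_1(r)T_2(r)$, where

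$$T_1(r)=\frac{\sigma_\eta}{\sigma_v}\cdot\frac{|ab|kL^2/2}{2b^2kL^2+(1+r)n},\qquad T_2(r)=1-\kappa-\delta-e^{-nr^2/8}.$$

Their theorem states that $|\mathbb E(\tilde\alpha-\alpha^*\mid\mathcal M)|\ge\underline{\mathrm{OVB}}$ for an event $\mathcal M$ of probability at least $1-\kappa-2\delta$. To prove it, define

$$A=\{|X^T\eta/n|_\infty\le\lambda_1/2\},\qquad B=\{\hat I_2=\emptyset\}\cap\{|X_K^Tv/n|_\infty\le|b|\lambda_2/4\}.$$

**Proposition 1 (OVB lower bound).** *Let $\alpha^*=0$, and let Assumptions 1–2 and (5) hold. On $\mathcal M=A\cap B$, neither Lasso selects a control. Moreover, $\mathbb P(\mathcal M)\ge1-\kappa-2\delta$ and*

$$|\mathbb E(\tilde\alpha-\alpha^*\mid\mathcal M)|\ \ge\ T_1(0)\ \ge\ \underline{\mathrm{OVB}}.$$

### 4.3 Key takeaways

The parameter $r$ and the factor $T_2$ are not needed, and the lower bound is a single fraction. For a numerical comparison, take the example of WZ with $(n,p)=(14238,384)$, $a=b=\sigma_\eta=\sigma_v=1$, and $\tau=\phi=0.5$. The ratio of $T_1(0)$ to the asymptotic standard deviation $n^{-1/2}$ is about $0.30$ for $k=1$ and $2.7$ for $k=10$. They report $0.27$ and $2.4$ for $\underline{\mathrm{OVB}}$.

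The proof also shows how little is asked of the outcome noise. Normality of $\eta$ serves only to bound $\mathbb P(A)$. The bias calculation uses only that $\eta$ is integrable, symmetric, and independent of $v$.

### 4.4 An additional result

In a remark following their theorem, WZ identify their event as $\mathcal M'=\{\hat I_1=\emptyset\}\cap B$, which contains $\mathcal M$. As Section 3 shows, conditioning on $\mathcal M'$ creates a selection effect that can offset part of the OVB. This effect is small enough for the published constants to remain valid.

**Proposition 2 (The original event).** *Under the conditions of Proposition 1,*

$$|\mathbb E(\tilde\alpha-\alpha^*\mid\mathcal M')|\ \ge\ \max\{1-\kappa-\delta,\,0\}\,T_1(0)\ \ge\ \underline{\mathrm{OVB}}.$$

## 5 Conclusion

The finite sample OVB bound for post double Lasso follows from the Lasso's optimality condition at zero, a sign symmetry, and Jensen's inequality. Like the original theorem, the results here concern the bias conditional on an event of empty selection. It would be interesting to find an equally direct argument for the intermediate regime, in which some but not all of the relevant controls are selected.

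## Appendix A: Proofs for the main results

### A.1 Lemma 1

(i) The objective in (3), minus its value at zero, is

$$\frac1{2n}|X\theta|_2^2+\Big(\lambda|\theta|_1-\frac{y^TX\theta}n\Big).$$

If $|X^Ty/n|_\infty\le\lambda$, both terms are nonnegative. If both vanish, then $X\theta=0$ and hence $\lambda|\theta|_1=0$. So zero is the unique solution. If instead $|X_j^Ty/n|>\lambda$ for some $j$, a small step in coordinate $j$ makes the display negative.

(ii) Since $X_K^TX_K=nI_k$, Assumption 1 gives $\|X^TX_K/n\|_\infty\le1$. Therefore $|X^Ty/n|_\infty\le|\theta_K^*|_\infty+|X^T\varepsilon/n|_\infty\le\lambda$, and (i) applies. ∎

### A.2 Proposition 1

#### Preliminary

Replace $Y$ by $\operatorname{sgn}(a)Y/\sigma_\eta$ and $D$ by $\operatorname{sgn}(b)D/\sigma_v$, and divide the penalties by $\sigma_\eta$ and $\sigma_v$. This preserves all the events and multiplies $\tilde\alpha$ by $\operatorname{sgn}(ab)\sigma_v/\sigma_\eta$. We may therefore assume $\sigma_\eta=\sigma_v=1$ and $a,b>0$. Then

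$$Y=az+\eta,\qquad D=bz+v,\qquad\text{where }z=L\sum_{j\in K}x_j\text{ and }|z|_2^2=kL^2.$$

By Lemma 1(i), the two events are

$$A=\Big\{\max_j|x_j^T\eta|\le L\Big\},\qquad B=\Big\{\max_j|x_j^T(bz+v)|\le2L,\ \ \max_{j\in K}|x_j^Tv|\le bL/2\Big\}.\tag{6}$$

#### Main proof

*Selection.* By Lemma 1(ii), $\hat I_1=\emptyset$ on $A$, and $\hat I_2=\emptyset$ whenever $\max_j|x_j^Tv|\le L$. In particular, $\mathcal M$ occurs for all $(\eta,v)$ near zero, so it has positive probability. The standard normal tail bound $\mathbb P(|Z|>t)\le e^{-t^2/2}$ and a union bound give

$$\mathbb P(A^c)\le pe^{-L^2/2}\le\delta,\qquad\mathbb P(B^c)\le\delta+\kappa.$$

Hence $\mathbb P(\mathcal M)\ge1-\kappa-2\delta$.

*Symmetry.* The event $A$ depends only on $\eta$, and $B$ only on $v$, so $\eta$ and $v$ remain independent given $\mathcal M$. Since $A$ is invariant under $\eta\mapsto-\eta$, we have $\mathbb E(Y\mid A)=az$. By (4),

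$$\mathbb E(\tilde\alpha\mid\mathcal M)=\mathbb E\Big(\frac{a\,z^TD}{|D|_2^2}\,\Big|\,B\Big).\tag{7}$$

These expectations exist because, on $B$, $|D|_2\ge x_j^TD\ge bL/2$ for $j\in K$.

*The ratio.* On $B$ we have $|z^Tv|\le bkL^2/2$, so

$$z^TD\ge bkL^2/2,\qquad|D|_2^2\le2b^2kL^2+|v|_2^2.\tag{8}$$

By (6), $B$ confines $v$ to a convex set containing the origin. Given the direction of $v$, it therefore imposes only an upper limit on the length $|v|_2$. Length and direction are independent, so $\mathbb E(|v|_2^2\mid B)\le\mathbb E|v|_2^2\le n$. Now (7), (8), and Jensen's inequality give

$$\mathbb E(\tilde\alpha\mid\mathcal M)\ \ge\ \frac{abkL^2/2}{\mathbb E(|D|_2^2\mid B)}\ \ge\ \frac{abkL^2/2}{2b^2kL^2+n}\ =\ T_1(0).$$

Finally, $0<T_1(r)\le T_1(0)$ and $T_2(r)\le1$, so $T_1(0)\ge\underline{\mathrm{OVB}}$. ∎

## Appendix B: Proof for Proposition 2

Keep the normalization of Appendix A.2. The second inequality of the proposition follows from $0<T_1(r)\le T_1(0)$ and $T_2(r)\le1-\kappa-\delta$. For the first, we may assume $\kappa+\delta<1$.

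Put $\mu=az$ and $A'=\{\hat I_1=\emptyset\}$. Fix a value $d$ that $D$ takes on $B$, and write $d_j=x_j^Td$. By (6),

$$|d_j|\le2L\ \text{ for all }j,\qquad d_j\ge bL/2\ \text{ for }j\in K,\qquad d^T\mu=aL\sum_{j\in K}d_j\ge abkL^2/2.$$

It suffices to show that

$$|\mathbb E(d^T\eta\,1_{A'})|\le\kappa(\kappa+\delta)\,d^T\mu.\tag{9}$$

Indeed, $\mathbb P(A')\ge1-\delta>\kappa$, so (9) gives $\mathbb E(d^TY\mid A')\ge(1-\kappa-\delta)d^T\mu$. Divide by $|d|_2^2$ and average over the law of $D$ given $B$. By independence and (7),

$$\mathbb E(\tilde\alpha\mid\mathcal M')\ge(1-\kappa-\delta)\,\mathbb E(\tilde\alpha\mid\mathcal M)\ge(1-\kappa-\delta)\,T_1(0).$$

To prove (9), we use two standard devices: the polyhedral form of a Lasso selection event (Lee et al., 2016), and the expression of a truncated normal mean through boundary terms (cf. Tallis, 1961). By Lemma 1(i), $A'=\{Y\in C\}$, where

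$$C=\{y\in H:\ \max_j|x_j^Ty|\le2L\}.$$

Let $f$ be the density of $Y$ on $H$, and let $\nu$ be the outer unit normal of $C$. Since $\nabla f(y)=-(y-\mu)f(y)$ and $f$ decays rapidly, the divergence theorem gives

$$\mathbb E(d^T\eta\,1_{A'})=-\int_{\partial C}d^T\nu(y)\,f(y)\,dS=-\int_{\partial C}d^T\nu(y)\tanh(\mu^Ty)\,f(y)\,dS.$$

The second equality follows by pairing $y$ with $-y$, because $\nu$ is odd and $f(y)-f(-y)=\tanh(\mu^Ty)\{f(y)+f(-y)\}$.

On $C$ we have $|\tanh(\mu^Ty)|\le|\mu^Ty|\le2akL^2$. Each facet of $C$ lies in a hyperplane $\{x_j^Ty=\pm2L\}$, which has normal $\pm x_j$ and over which $f$ integrates to $\varphi(2L\mp x_j^T\mu)$. Thus

$$|\mathbb E(d^T\eta\,1_{A'})|\le2akL^2\sum_{j=1}^p|d_j|w_j,\qquad w_j=\varphi(2L-x_j^T\mu)+\varphi(2L+x_j^T\mu).\tag{10}$$

*Relevant controls.* For $j\in K$, we have $x_j^T\mu=aL\in(0,L]$. Since $L^2\ge2\log2$,

$$w_j\le\varphi(L)+\varphi(2L)\le\tfrac98\varphi(L)\le\tfrac12e^{-L^2/2}.$$

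Using $L\le1+L^2/4\le e^{L^2/4}$, these indices contribute to (10) at most

$$kLe^{-L^2/2}\,d^T\mu\le ke^{-L^2/4}\,d^T\mu\le\kappa^2\,d^T\mu.$$

*Irrelevant controls.* For $j\notin K$, Assumption 1 gives $|x_j^T\mu|\le(1-\phi)L$. Since $(1+\phi)^2\ge1+3\phi^2$ and $e^{-\phi^2L^2/2}=\delta/p$,

$$w_j\le2\varphi((1+\phi)L)\le e^{-L^2/2}(\delta/p)^3.$$

Also $\delta^2\le\delta<1-\kappa\le b^2L^2/8$, so $\delta\le bL/2$. Using $p\ge2$ and $L^2\le e^{L^2/e}\le e^{3L^2/8}$, these indices contribute to (10) at most

$$\frac{4akL^3\delta^3}{p^2}e^{-L^2/2}\ \le\ \frac{abkL^2}{2}\,\delta^2L^2e^{-L^2/2}\ \le\ \delta e^{-L^2/8}\,d^T\mu\ \le\ \kappa\delta\,d^T\mu.$$

Adding the two contributions proves (9). ∎
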